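# Model-Independent Server Provisioning with Hard Capacities and Split Delay Budgets: A Tight Θ(log W) Ratio for a Common Radius in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu *et al.* sought server provisioning algorithms that work for any queueing model, and showed that arbitrary network delays make the problem as hard as set cover. We show that geographic delays break this barrier, even when Data Centers (DCs) have hard capacities. We consider splittable demands and a response time budget that is divided in advance between the network and the DC. Let $W$ be the ratio of the largest possible bill of a DC to the smallest server price. If capacities are concave in the number of servers, $W$ is just the ratio of the largest to the smallest price. In the Euclidean plane with a common service radius, we give a randomized polynomial-time $O(\log 2W)$-approximation that violates no capacity and no radius. This is tight: a ratio of $\ln W-O(\ln\ln W)$ is NP-hard for every large fixed $W$. For shortest-path delays in a network that excludes a fixed minor, with arbitrary radii and integer data of total demand $D$, the ratio is $O(\log 2W+\log\log 4D)$. For an undivided budget $T$, the same cost bounds hold at response time $2T$, and no smaller response time can be guaranteed unless P = NP.**

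***Index Terms*—Distributed Data Centers, Server Provisioning, Hard Capacities, Geometric Set Cover, Approximation Algorithms.**

## I. Introduction

This paper concerns the Virtual Server Provisioning and Selection (VSPS) problem of Xu *et al.* [1]. A provider decides how many Virtual Servers (VSs) to run in each of $M$ DCs and how to divide the requests of $N$ clients among them. The aim is to meet a response time requirement at minimum cost. An algorithm is *model-independent* if it treats the capacity of a DC as a table, which may come from any queueing model or from measurements.

The guarantee proved in [1] is $2(1+(K-1)\Delta)\ln N$. Here $\Delta$ is the ratio of the largest to the smallest demand, and $K$ bounds the number of clients within reach of a DC in an optimal solution. It requires capacity to be linear in the number of VSs. The same paper proves a logarithmic lower bound, using an arbitrary delay matrix. Its experiments, however, derive delays from geographic distance. This raises the question of how well one can provision a geographic system without knowing its queueing model.

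The difficulty is that a general model can saturate, so an overloaded DC cannot be repaired by adding VSs there. Relief may have to come from far away, through a long chain of full DCs. We answer the question for a delay budget that is split between the network and the DC. With $W$ as in the abstract, our results are the following.

- In the plane with a common service radius, there is a randomized $O(\log 2W)$-approximation for arbitrary splittable demands and arbitrary nondecreasing capacity tables (Theorem 1(a)). For concave tables and prices within a constant factor of each other, this is a constant ratio.
- For shortest-path delays in a planar network, or one excluding any fixed minor, the ratio is $O(\log 2W+\log\log 4D)$ on integer data (Theorem 1(b)). Here each DC may have its own radius.
- The dependence on $W$ in the first result is optimal up to a constant factor, for every large fixed $W$ (Theorem 2).
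- For an undivided budget $T$, the same cost bounds hold at response time $2T$. Guaranteeing less than $2T$ is NP-hard at any cost (Theorem 3).

The main tool is an inequality for random minimum cuts (Lemma 2). It turns the capacity constraints into an uncapacitated covering problem on the same geometric objects. We know of no earlier sublogarithmic ratio for weighted covering by a given family of unit disks with hard capacities, when neither radii nor capacities may be exceeded.

## II. Related Work

Rao *et al.* [2] studied provisioning across electricity markets under an M/M/c model. Xu *et al.* [1] introduced the model-independent problem.

For covering with hard capacities and integer data, Wolsey's greedy algorithm [3] has ratio $O(\log D)$. Li and Khuller [4] gave a logarithmic ratio for general load-dependent costs. Chuzhoy and Naor [5] showed that weighted vertex cover with hard capacities is as hard as set cover. Kao [6] and Wong [7] obtained ratio $f$ in the unweighted case when each element lies in at most $f$ sets. Lokshtanov *et al.* [8] gave parameterized approximations that allow weights.

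Bandyapadhyay *et al.* [9] studied hard-capacitated covering by balls. They noted that the best known ratio for a given family of balls is logarithmic even in the plane. They obtained constant ratios for the unweighted problem by enlarging the balls; see also [10]. An approximation scheme is known when unit balls may be placed anywhere [11]. Without capacities, quasi-uniform sampling gives constant ratios for weighted disks [12], [13] and for weighted balls in planar graphs [14].

Our proofs use several known ideas:

- replacing capacities by priorities, which was done for covering integer programs in [15];
- sampling followed by repair [16], and double sampling [17];
- rounding inside the ellipsoid method, as in [18];
- Marton's coupling [19] and its algorithmic use [20];
- standard arguments for counting shallow cells [14], [21], [22].

Theorem 2 is a geometric realization of the reduction in [5].

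This work differs from the above in three respects. 1) No radius or capacity is relaxed in the split-budget problem. 2) Prices, demands and capacity tables may all be nonuniform, and a client may reach any number of DCs. 3) For a common radius in the plane, the ratio depends on $W$ alone and has a matching lower bound.

## III. Problem Formulation

Client $i$ has demand $d_i>0$, and $D=\sum_i d_i$. The round-trip delay between client $i$ and DC $j$ is $t_{ij}$. DC $j$ charges $c_j>0$ per VS and can host at most $M_j\ge1$ VSs. It has a network budget $r_j$ and a processing budget, and client $i$ *can use* it if $t_{ij}\le r_j$.

The *profile* $C_j(m)$ is the largest arrival rate that $m$ VSs can handle within the processing budget. It is given as a table of rational numbers
$$0=C_j(0)\le C_j(1)\le\dots\le C_j(M_j).$$

*Definition 1 (SB-VSPS):* The **Split-Budget VSPS** problem asks for integers $0\le m_j\le M_j$ and rates $\lambda_{ij}\ge0$ that minimize $\sum_j c_jm_j$ subject to
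$$\sum_j\lambda_{ij}=d_i,\qquad \sum_i\lambda_{ij}\le C_j(m_j),\qquad \lambda_{ij}=0\ \text{ if } t_{ij}>r_j .$$

We assume that the instance is feasible, which one maximum flow computation decides. We write OPT for the optimal cost and consider two kinds of instances.

- In a *Euclidean instance*, clients and DCs are given as rational points in the plane. A client can use a DC exactly when their distance is at most a common radius, which we scale to 1.
- In a *network instance*, $t_{ij}$ is the shortest-path distance in an undirected graph with nonnegative lengths that excludes a fixed minor. The $r_j$ are arbitrary, and demands and profiles are integers.

With integer data, disks of different radii in the plane or on the sphere give network instances. To see this, draw a shortest curve between every client and every DC, and add vertices at the intersections. The resulting planar graph preserves all client-DC distances. Our algorithm does not need the graph itself.

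Scale prices so that $\min_jc_j=1$, and set $W=\max_j c_jM_j$. If all profiles are concave, we first replace DC $j$ by $M_j$ co-located DCs with one VS each, price $c_j$, and capacities $C_j(m)-C_j(m-1)$. Any $m$ of these have total capacity at most $C_j(m)$, with equality for the first $m$. The new instance is therefore equivalent, and its $W$ is the ratio of the largest to the smallest price.

An *item* is a pair $v=(j,m)$ with $1\le m\le M_j$. It has cost $c_v=c_jm\in[1,W]$. Let $n$ be the number of items. A set $S$ of items provisions
$$m_j(S)=\max(\{0\}\cup\{m:(j,m)\in S\})$$
VSs in DC $j$, at total cost at most $c(S)=\sum_{v\in S}c_v$. For a client set $K$, let $\Gamma(K)$ be the set of DCs that some client of $K$ can use. For a client set $A$, define
$$g_S(K)=d(K)-\sum_{j\in\Gamma(K)}C_j(m_j(S)),\qquad h_A(S)=\max_{K\subseteq A}g_S(K).$$

The *flow network of $A$* has a node for every item, every DC and every client of $A$, and a sink. Its arcs are:

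- $(j,m)\to j$, with capacity $C_j(m)-C_j(m-1)$;
- $j\to i$, with infinite capacity, whenever $i$ can use $j$;
- $i\to\text{sink}$, with capacity $d_i$.

The sources for $S$ are $V(S)=\{(j,m):m\le m_j(S)\}$. For $K\subseteq A$, the node set
$$X(S,K)=V(S)\cup(A\setminus K)\cup\{j:j\notin\Gamma(K)\}$$
has outgoing capacity $d(A)-g_S(K)$. Any finite cut that contains $V(S)$ and omits exactly the clients $K$ must omit $\Gamma(K)$, so it has at least this capacity. The maximum flow is thus $d(A)-h_A(S)$. In other words, $h_A(S)$ is the demand of $A$ that $S$ cannot serve.

Maximum flow is monotone and submodular in the source set. Hence the indicator vector $x$ of every feasible item set satisfies Wolsey's inequalities [3]:
$$\sum_v x_v\,\bigl(h_A(S)-h_A(S\cup\{v\})\bigr)\ \ge\ h_A(S)\qquad\text{for all }A,S. \tag{1}$$

## IV. Optimization Framework

The algorithm has three steps. Subsections A to C develop the tools, and Subsection D gives the full algorithm and its analysis.

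**Algorithm 1** Framework

| | |
|---|---|
| Step 1 | Find a fractional solution and divide the clients into layers, so that one random sample protects each client with constant probability. |
| Step 2 | Buy several independent samples. |
| Step 3 | Protect the remaining clients by solving an uncapacitated covering problem. |

### A. Safe Clients and Layers

The function $g_S$ is supermodular, so it has a unique minimal maximizer $K_A(S)$ among the subsets of $A$. With respect to $(A,S)$, a client of $A$ is *safe* if it is outside $K_A(S)$, and a DC is *clear* if it is outside $\Gamma(K_A(S))$. One minimum cut computation determines both properties.

*Lemma 1:*

1. If $S\subseteq S'$ and $A'\subseteq A$, then $K_{A'}(S')\subseteq K_A(S)$.
2. A client of $A$ that can use a clear DC is safe. Every safe client can use a clear DC $j$ with $m_j(S)\ge1$.
3. If all clients of $Z\subseteq A$ are safe, then $h_A(S)=h_{A\setminus Z}(S)$.

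*Proof:* Let $K=K_A(S)$ and $K'=K_{A'}(S')$. We have
$$g_{S'}(K')-g_{S'}(K\cap K')\le g_S(K')-g_S(K\cap K')\le g_S(K\cup K')-g_S(K)\le0 .$$
The three steps use monotonicity of the profiles, supermodularity, and optimality of $K$. Minimality of $K'$ now gives part 1.

If $i$ is safe, then $g_S(K\cup\{i\})\le g_S(K)$. The clear DCs that $i$ can use therefore have total capacity at least $d_i>0$. The remaining statements follow from the definitions. ∎

Fix $x\in[0,2]^n$. Let $b_j$ be the largest $m$ with $\sum_{m'\ge m}x_{(j,m')}\ge1/400$, or 0 if there is none. Put $U=\{(j,b_j):b_j\ge1\}$, and call $(j,m)$ *light* if $m>b_j$. We use three kinds of random item sets.

- A *draw* contains each light item $v$ independently with probability $x_v/n$.
- A *block* is the union of $U$ and $2n$ independent draws.
- A *sample* is the union of three independent blocks.

A sample contains the items independently, with probabilities that we denote by $p_v$. Since $c(U)\le400\,c\cdot x$, and $p_v\le6x_v$ for light items,
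$$P:=\sum_vp_v\ \le\ \sum_vc_vp_v\ \le\ 406\,c\cdot x. \tag{2}$$
A sample contains a light item of a given DC with probability at most $6/400<1/60$.

The next lemma is the main step. If a block serves most of the missing demand on average, then a *fixed* set of clients, each of which is often safe, accounts for a constant part of that demand.

*Lemma 2:* Let $H=h_A(U)$, and suppose that a block $R$ satisfies $\mathbb E\,h_A(R)\le H/5$. Let $Z\subseteq A$ contain every client that is safe for $A$ and a sample with probability at least $1/60$. Then $h_{A\setminus Z}(U)\le\frac{59}{60}H$.

*Proof:* In the flow network of $A$, fix a maximum flow from $V(U)$. Call a node set a *cut* if it contains $V(U)$ and not the sink. Let $\gamma(X)$ be the residual capacity leaving a cut $X$. It equals the original outgoing capacity minus $d(A)-H$.

For $S\supseteq U$, the cut $B(S)=X(S,K_A(S))$ minimizes $\gamma$ among the cuts containing $V(S)$, and
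$$\gamma(B(S))=H-h_A(S)\le H.$$

Write $\gamma(X\mid Y)$ for the residual capacity of the arcs that leave $X$ and have their tail in $Y$. For all cuts $X,Y$ and all $S\supseteq U$,
$$\gamma(X\cap Y)\le\gamma(X\mid Y)+\gamma(Y\mid X), \tag{3}$$
$$\gamma(B(S)\mid Y)\le\gamma(Y). \tag{4}$$
Inequality (3) holds arc by arc. For (4), put $B=B(S)$. An arc leaving $B\cup Y$ either leaves $Y$, or leaves $B$ from a tail outside $Y$. Hence
$$\gamma(B)\le\gamma(B\cup Y)\le\gamma(B)-\gamma(B\mid Y)+\gamma(Y).$$

Take nine independent blocks $R_{kl}$, $k,l\in\{1,2,3\}$, and set
$$B_k=B(R_{k1}\cup R_{k2}\cup R_{k3}),\qquad B_0=B(R_{11}\cup R_{21}\cup R_{31}).$$
The cuts $B_1,B_2,B_3$ are independent and identically distributed. For each $k\ge1$, the pairs $(B_0,B_k)$ and $(B_k,B_0)$ have the same distribution.

Since $B_0\cap B_k$ contains $V(R_{k1})$, we have $\mathbb E\,\gamma(B_0\cap B_k)\ge4H/5$. By (3) and symmetry,
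$$\mathbb E\,\gamma(B_0\mid B_k)\ge2H/5 .$$
Apply $r\le1+\binom r2$ to the number $r$ of the cuts $B_1,B_2,B_3$ that contain the tail of an arc. Then use (4) and (3):
$$\sum_{k=1}^3\gamma(B_0\mid B_k)\le\gamma(B_0)+\sum_{1\le k<l\le3}\gamma(B_0\mid B_k\cap B_l)\le H+\sum_{1\le k\ne l\le3}\gamma(B_k\mid B_l).$$
Taking expectations gives $6H/5\le H+6\,\mathbb E\,\gamma(B_1\mid B_2)$, that is,
$$\mathbb E\,\gamma(B_1\mid B_2)\ge H/30. \tag{5}$$

Now let $K=K_{A\setminus Z}(U)$ and $Y=X(U,K)$, still in the network of $A$. Then $\gamma(Y)=H-h_{A\setminus Z}(U)$. Every node outside $Y$ lies in $B_2$ with probability at most $1/60$:

- an item node outside $V(U)$ requires a light item of its DC to be sampled;
- a client of $K$ is not in $Z$;
- a DC of $\Gamma(K)$ is clear only if a fixed client of $K$ that can use it is safe.

By independence and (4),
$$\mathbb E\,\gamma(B_1\mid B_2)\le\mathbb E\,\gamma(B_1\mid Y)+H/60\le\gamma(Y)+H/60 .$$
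Together with (5), this gives $\gamma(Y)\ge H/60$. ∎

A *layering* for $x$ is a partition $Z_1,\dots,Z_L$ of the clients with the following property. Writing $A_\ell=Z_\ell\cup\dots\cup Z_L$, each client of $Z_\ell$ is safe for $A_\ell$ and a sample with probability at least $1/100$.

*Lemma 3:* In polynomial time and with probability at least $0.9$, we can find $x$ with $c\cdot x\le4\,\mathrm{OPT}$ and a layering for $x$ with $L\le N$. For integer demands and profiles, also $L\le60\ln D+2$.

*Proof:* We first give a test that, for a given $x$, finds either a layering or a violated inequality (1). Start with $A$ equal to the set of all clients, and repeat the following.

If $h_A(U)=0$, every client of $A$ is always safe. Make $A$ the last layer, unless it is empty, and stop.

Otherwise, estimate by sampling the probability that each client of $A$ is safe, to within $1/300$. Let $Z$ be the set of clients whose estimate is at least $1/75$. It contains all clients of probability at least $1/60$, and none of probability below $1/100$. If $h_{A\setminus Z}(U)\le\frac{59}{60}h_A(U)$, then $Z$ is nonempty. Make it the next layer and continue with $A\setminus Z$. Both bounds on $L$ follow, since on integer data $h_A(U)$ is an integer between 0 and $D$.

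If this decrease does not occur, Lemma 2 shows that a block $R$ has $\mathbb E\,h_A(R)>H/5$, where $H=h_A(U)$. Build a block one draw at a time, obtaining $U=S_0\subseteq\dots\subseteq S_{2n}$. The light items have total $x$-value at most $n/400$. So a draw consists of exactly the light item $v$ with probability at least $0.99x_v/n$. Items that are not light have coefficient zero in (1) when $S\supseteq U$. Therefore, whenever (1) holds for $(A,S_k)$,
$$\mathbb E[h_A(S_{k+1})\mid S_0,\dots,S_k]\le(1-0.99/n)\,h_A(S_k).$$
Let $F$ be the event that (1) fails for some $S_k$. By induction, the complement of $F$ contributes at most $e^{-1.98}H<0.14H$ to $\mathbb E\,h_A(S_{2n})$. Thus $\Pr[F]>0.06$, and repeated trials find a violated inequality. This completes the test.

For $\Lambda=1,2,4,\dots$ up to $2\sum_vc_v$, run the ellipsoid method on $\{x\in[0,2]^n:c\cdot x\le2\Lambda\}$, using the test for separation. Stop at the first layering.

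Let $x^*$ be the indicator vector of an optimal solution. If $\Lambda\ge\mathrm{OPT}$, the whole box $x^*+[0,1/(nW)]^n$ satisfies all constraints. The volume bound of the ellipsoid method then gives a polynomial limit on the number of cuts, and we impose this limit on every run. We therefore stop with $\Lambda<2\,\mathrm{OPT}$. Only polynomially many tests are made, so polynomially many trials per test keep the total error probability below $0.1$. ∎

Fix such an $x$ and layering from now on. A *token* is a pair $\tau=(v,\ell)$ of an item $v=(j,m)$ and a layer index.

- The token *covers* a client $i\in Z_k$ if $k\ge\ell$ and $i$ can use $j$.
- An item set $S$ *realizes* the token if $j$ is clear for $(A_\ell,S)$.

By Lemma 1, realization is preserved when $S$ grows or $\ell$ increases. Moreover, a client of $Z_k$ covered by a realized token is safe for $(A_k,S)$. Applying part 3 of Lemma 1 layer by layer gives:
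$$\text{if the tokens realized by }S\text{ cover all clients, then }S\text{ is feasible.} \tag{6}$$

### B. Realizing a Token

Let the $\xi_v$ be independent and uniform in $[0,1)$, and call $R_0=\{v:\xi_v<2p_v\}$ the *reserve*. One reserve will be shared by all tokens.

*Lemma 4:* Let $\mathcal E$ be a family of item sets that is closed under supersets and contains a sample with probability $\pi>0$. There is a procedure that, given $\xi$, returns a set $X$ with $R_0\cup X\in\mathcal E$. In expectation over $\xi$ and the procedure, $|X|\le1+\ln(1/\pi)$, and the number of membership tests in $\mathcal E$ is at most $n^3/\pi$.

*Proof:* Build a set $G$ by deciding the items in order. At item $v$, let $a_v$ be the probability that a sample contains $v$, given that it lies in $\mathcal E$ and agrees with the earlier decisions. Generate $n^2$ such conditioned samples, each by drawing the undecided items until the result is in $\mathcal E$. Let $\hat a_v$ be the fraction of them that contain $v$. Put $v$ in $G$ if $\xi_v<\hat a_v$.

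Given the past, $\hat a_v$ has mean $a_v$ and is independent of $\xi_v$. So $G$ is distributed exactly as a sample conditioned on $\mathcal E$. Return $X=G\setminus R_0$.

The standard deviation of $\hat a_v$ is at most $1/n$. Given the past, the probability that $v\in X$ is therefore
$$\mathbb E(\hat a_v-2p_v)_+\le(a_v-2p_v)_++1/n .$$
For $0<p<1$, the relative entropy of two Bernoulli laws satisfies
$$\mathrm{KL}(a\,\|\,p)\ge a\ln(a/p)+p-a\ge a-(e-1)p .$$
It is also nonnegative, so it is at least $(a-2p)_+$. If $p_v\in\{0,1\}$, then $a_v=p_v$ and both quantities vanish. By the chain rule, $\sum_v\mathbb E\,\mathrm{KL}(a_v\|p_v)$ is the relative entropy of $G$ with respect to a sample, which equals $\ln(1/\pi)$. This bounds $\mathbb E|X|$.

Finally, let $\eta$ range over the possible sequences of earlier decisions. The expected number of tests for one conditioned sample is
$$\sum_\eta\frac{\Pr[\eta\mid\mathcal E]}{\Pr[\mathcal E\mid\eta]}=\sum_\eta\frac{\Pr[\eta]}{\pi}\le\frac1\pi .$$
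There are $n^3$ conditioned samples in total. ∎

For $\tau=(v,\ell)$, let $\pi_\tau$ be the probability that a sample, with $v$ added, realizes $\tau$. When $\pi_\tau>0$, apply Lemma 4 to $\{S:S\cup\{v\}\text{ realizes }\tau\}$ and add $v$ to the result. This gives a *repair set* $X_\tau$ such that $R_0\cup X_\tau$ realizes $\tau$ and
$$\mathbb E|X_\tau|\le w_\tau:=2+\ln(1/\pi_\tau). \tag{7}$$

### C. Geometry of Tokens

Consider any relation between tokens and clients. The *trace* of a client on a token set $\Omega$ is the set of tokens in $\Omega$ related to it. For a positive integer $\alpha$, the relation is *$\alpha$-sparse* if every $\Omega$ has at most $\alpha|\Omega|$ distinct traces of size two. The following count is standard (see [21]), and we include its proof for completeness.

*Lemma 5:* In an $\alpha$-sparse relation, every $\Omega$ has at most $|\Omega|(7\alpha k)^{2\alpha+1}$ distinct nonempty traces of size at most $k$.

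*Proof:* If all subsets of some $r$ tokens occur as traces on them, then $\binom r2\le\alpha r$, so $r\le2\alpha+1$. By the Sauer–Shelah lemma, any $r$ tokens have at most $(r+1)^{2\alpha+1}$ traces.

The case $k=1$ is trivial, so let $k\ge2$. Join two tokens of $\Omega$ if they lie in a common trace of size at most $k$. Take any $r$ tokens and keep each with probability $1/k$. An edge among them becomes a trace on the kept set with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$. The expected number of such traces is at most $\alpha r/k$, so the $r$ tokens span at most $3\alpha kr$ edges.

We can therefore order $\Omega$ so that each token has at most $6\alpha k$ later neighbors. A trace of size at most $k$ is determined by its first token and by its intersection with that token's later neighbors. The bound follows. ∎

*Lemma 6:* The covering relation is a union of $f$ efficiently computable $\alpha$-sparse relations, called *parts*, and each client occurs in at most 25 of them. For Euclidean instances, $f=25$ and $\alpha=3$. For network instances, $f=L$ and $\alpha$ depends only on the excluded minor.

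*Proof:* *Euclidean instances.* Place each token at its DC, and tile the plane with half-open squares of side $1/2$. Classify the related token-client pairs by the offset between their squares. There are at most 25 offsets. Within one part, each square of tokens is related to a single square of clients and conversely. It suffices to treat one such pair of squares. Say that a token is *near* a client if their distance is at most 1.

We claim that the tokens have a left-to-right order that avoids the following pattern: tokens $\tau_1<\tau_2<\tau_3$ and clients $a,b$ such that, among these three tokens, exactly $\tau_1,\tau_3$ are near $a$ and exactly $\tau_2$ is near $b$. This is the ABA-free property of [22].

If the squares coincide, all pairs are near and any order works. Otherwise we may assume by symmetry that no token is higher than any client. Order the tokens by first coordinate, breaking ties arbitrarily. Let $\psi(s)=-\sqrt{1-s^2}$ for $|s|\le1$, and $\psi(s)=+\infty$ otherwise. A token at $u$ is near $a$ exactly when $u_2\ge a_2+\psi(u_1-a_1)$.

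Suppose that $u$ is near $a$ but not $b$, and that $u'$ is near $b$ but not $a$. Adding the resulting inequalities gives
$$\psi(u_1-a_1)+\psi(u'_1-b_1)<\psi(u_1-b_1)+\psi(u'_1-a_1).$$
If $a_1\le b_1$, convexity of $\psi$ forces $u_1<u'_1$. If $b_1\le a_1$, it forces $u_1'<u_1$. Either way, the pattern is impossible.

Now insert the tokens of $\Omega$ one at a time, in order of layer index. Call an inserted token *exposed* if it is the only inserted token near some client of the client square. An inserted token that is not exposed never becomes exposed.

When $\tau$ is inserted, call an earlier token $\tau'$ a *partner* if $\tau$ and $\tau'$ are exactly the inserted tokens near some client. Every trace of size two consists of a token and one of its partners. Each partner was exposed just before the insertion. By the claim, a partner lying between $\tau$ and another partner is not exposed afterwards. So at each insertion, all but at most two partners lose their exposure permanently. The total number of partners is at most $3|\Omega|$.

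*Network instances.* Let part $k$ consist of the pairs whose client is in $Z_k$. Given $\Omega$, discard its tokens of layer index greater than $k$, and choose $r^*>\max_jr_j$. For each remaining token at DC $j$, attach a new leaf to $j$ by an edge of length $r^*-r_j$. A token covers a client of $Z_k$ exactly when its leaf is within distance $r^*$ of that client.

Assign each vertex reachable from a new leaf to the nearest one, breaking ties by a fixed order. The resulting cells are connected, and each contains its own leaf.

Suppose that client $i$ has trace $\{\tau,\tau'\}$. Then $i$ lies in one of these two cells, say that of $\tau$. Consider a vertex on a shortest path from the leaf of $\tau'$ to $i$. Its nearest leaf is within $r^*$ of $i$, so it is the leaf of $\tau$ or $\tau'$. The two cells are therefore adjacent.

The traces of size two thus form a minor of the augmented graph. Attaching leaves creates no new complete minor on three or more vertices. By Mader's theorem, a graph that excludes a fixed complete minor has at most a constant number of edges per vertex. ∎

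We also use the following theorem of Chan, Grant, Könemann and Sharpe [13].

> Fix constants $a,b$. Suppose that in a weighted set cover instance, the elements have at most $ark^b$ distinct nonempty traces of size at most $k$ on every subfamily of $r$ sets. Then a randomized polynomial-time algorithm finds a cover whose expected weight is $O_{a,b}(1)$ times the optimum of the standard LP relaxation.

Given a fractional cover of some clients by weighted tokens, assign each client to a part that supplies at least $1/25$ of its coverage. Apply the theorem to each part, using Lemma 5. This rounds the fractional cover with an expected loss of $O_\alpha(f)$.

### D. Approximation Algorithm

For a sample $R$, define a token set $Q(R)$ as follows. For each $v\in R$, include $(v,\ell)$ for the least $\ell$ such that $R$ realizes $(v,\ell)$, if there is one. By part 2 of Lemma 1 and the layering, $Q(R)$ covers each client with probability at least $1/100$.

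**Algorithm 2** Sample-and-Repair

| | |
|---|---|
| Step 1 | Compute $x$ and a layering by Lemma 3. |
| Step 2 | Generate independent samples $R_1,\dots,R_t$, where $t$ is given by Lemma 7 below for $\varepsilon=1/(fW)$. |
| Step 3 | Generate the reserve $R_0$ independently. Compute $X_\tau$ for every token, discarding any token that needs more than $2000n^5N$ membership tests. |
| Step 4 | Give each remaining token the weight $\lvert X_\tau\rvert$. Solve the covering LP for the clients not covered by $Q(R_1)\cup\dots\cup Q(R_t)$, and round it to a token set $\mathcal C$. |
| Step 5 | Provision $R_0\cup R_1\cup\dots\cup R_t\cup\bigcup_{\tau\in\mathcal C}X_\tau$ and route the demand by maximum flow. If any step failed, provision all VSs. |

Let $y_\tau=\Pr[\tau\in Q(R)]$. Items are sampled independently, so
$$\sum_{k\le\ell}y_{(v,k)}=p_v\,\pi_{(v,\ell)}.$$
Call $\tau$ *good* if $\pi_\tau\ge1/(200n)$. By this identity, the other tokens have total $y$-value at most $1/200$. So the good tokens of $Q(R)$ cover each client with probability at least $1/200$. Since $w_\tau$ decreases as $\pi_\tau$ grows, the identity also gives
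$$\sum_{\tau\text{ good}}y_\tau w_\tau^2\le\sum_vp_v\int_0^1\bigl(2+\ln(1/s)\bigr)^2\,ds=10P. \tag{8}$$

We next show that the amount of repair decays exponentially in $t$. The tokens within one $Q(R)$ may be correlated in any way.

*Lemma 7:* For $0<\varepsilon\le1$ there is an integer $t=O_\alpha(\log(2f/\varepsilon))$ with the following property. The clients left uncovered in Step 4 have a fractional cover $z$ by good tokens, depending only on $R_1,\dots,R_t$, such that $\mathbb E\sum_\tau z_\tau w_\tau\le\varepsilon P$.

*Proof:* Ignore all tokens that are not good, and let $\beta=1/5000$. By Lemma 6, each client $i$ has a part in which $Q(R)$ covers it with probability at least $\beta$. Let $F_i$ be the set of tokens related to $i$ in that part.

Put $k=\lceil10/\varepsilon\rceil$, and let $t\ge16/\beta$. The clients with $y(F_i)\ge k$ are fractionally covered by $y/k$. By (8) and $w_\tau\ge2$, this vector has $w$-weight at most $5P/k\le\varepsilon P/2$.

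For the other clients, take $t$ further independent samples, used only in the analysis. Write $Q_s=Q(R_s)$ for $s\le2t$, and let $\Omega=\bigcup_{s\le2t}Q_s$. Call a set of the form $F_i\cap\Omega$ a *miss* if:

- it has at most $4tk$ tokens;
- it meets at least $\beta t/2$ of the sets $Q_s$; and
- it meets none of $Q_1,\dots,Q_t$.

Form a set $\mathcal H$ by choosing one token from each miss, and define
$$z'_\tau=2\Pr[\tau\in\mathcal H\mid R_1,\dots,R_t].$$

Fix $R_1,\dots,R_t$ and an uncovered client $i$ with $y(F_i)<k$. The third condition holds for $F_i\cap\Omega$. The first fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $4/(\beta t)\le1/4$, by Chebyshev's inequality. So $\mathcal H$ meets $F_i$ with probability at least $1/2$, which means that $z'(F_i)\ge1$. Hence $z=y/k+z'$ is a fractional cover.

It remains to bound the weight of $z'$. Condition on the multiset of the $2t$ samples, so that their order is uniformly random. The first two conditions do not depend on this order. By Lemmas 5 and 6, at most $f|\Omega|(28\alpha tk)^{2\alpha+1}$ sets satisfy them. Each such set satisfies the third with probability at most $2^{-\beta t/2}$, because every $Q_s$ that meets it must fall in the second half. Since $\mathbb E|\Omega|\le2tP$,
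$$\mathbb E\sum_\tau z'_\tau=2\,\mathbb E|\mathcal H|\le4ftP\,(28\alpha tk)^{2\alpha+1}2^{-\beta t/2}.$$

Every miss lies in $Q_{t+1}\cup\dots\cup Q_{2t}$, so $z'_\tau\le2ty_\tau$. By (8), $\sum_\tau z'_\tau w_\tau^2\le20tP$. The Cauchy–Schwarz inequality now gives
$$\Bigl(\mathbb E\sum_\tau z'_\tau w_\tau\Bigr)^2\le80ft^2(28\alpha tk)^{2\alpha+1}2^{-\beta t/2}P^2 .$$
Take the least integer $t\ge16/\beta$ for which the right side is at most $(\varepsilon P/2)^2$. This $t$ is $O_\alpha(\log(2f/\varepsilon))$. ∎

*Theorem 1:* On a feasible Euclidean or network instance of SB-VSPS, Algorithm 2 runs in polynomial time and returns a feasible solution. With probability at least $1/2$, its cost is at most

(a) $O(\log2W)\cdot\mathrm{OPT}$ on Euclidean instances;

(b) $O(\log2W+\log\log4D)\cdot\mathrm{OPT}$ on network instances, where the constant depends on the excluded minor.

*Proof:* If some step fails, all VSs are provisioned, which is feasible. Otherwise the returned set realizes all tokens in $Q(R_1),\dots,Q(R_t)$ and $\mathcal C$. These cover every client, so the set is feasible by (6).

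Step 1 succeeds with probability at least $0.9$. Condition on a successful outcome. By (2), $P\le\sum_vc_vp_v\le1624\,\mathrm{OPT}$. Each of the following four statements fails with probability at most $0.1$, by Markov's inequality.

1. The sets $R_0,\dots,R_t$ cost $O(t)\cdot\mathrm{OPT}$. Their expected cost is at most $(t+2)\sum_vc_vp_v$.
2. No good token is discarded. There are at most $nN$ tokens, and a good one needs at most $200n^4$ tests in expectation.
3. We have $\sum_\tau z_\tau|X_\tau|\le10\varepsilon P$, where the $X_\tau$ are defined by runs without a time limit. These runs are independent of $z$, so (7) and Lemma 7 bound the expectation by $\varepsilon P$.
4. If the LP in Step 4 is feasible, its rounding loses a factor of $O_\alpha(f)$.

When all four hold, $z$ is feasible for the LP in Step 4. The chosen repair sets then contain $O_\alpha(f\varepsilon P)=O_\alpha(P/W)$ items. Each item costs at most $W$, so they cost $O_\alpha(\mathrm{OPT})$ in total. The approximation ratio is thus $O_\alpha(t)=O_\alpha(\log(2fW))$. Lemmas 3 and 6 give $f=25$ in case (a) and $f\le60\ln D+2$ in case (b).

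As for the running time, Step 1 is polynomial by Lemma 3, and $t$ is polynomial in the input length. The other steps use polynomially many minimum cut computations, one LP, and $f$ calls to the algorithm of [13]. ∎

Independent repetitions reduce the failure probability exponentially. With unit demands and integer capacities, the final flow can be taken integral. Theorem 1 therefore also applies to weighted covering of points by disks with hard capacities. There the ratio is $O(\log 2W)$ for congruent disks and $O(\log 2W+\log\log 4N)$ for arbitrary disks, where $W$ is the ratio of the largest to the smallest weight.

## V. Lower Bounds

We first show that Theorem 1(a) has the right dependence on $W$. We use a theorem of Trevisan [23]: unless P = NP, for every large fixed $B$, unweighted set cover with sets of size at most $B$ has no polynomial-time approximation with ratio $\ln B-O(\ln\ln B)$.

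*Theorem 2:* Unless P = NP, for every large fixed integer $W$, Euclidean SB-VSPS has no polynomial-time approximation with ratio $\ln W-O(\ln\ln W)$. This holds with one VS per DC, prices in $\{1,W\}$, and demands and capacities written in binary.

*Proof:* Let $B=\lfloor W/\ln W\rfloor$. Take a set cover instance with elements $a=1,\dots,\nu$ and sets $b=1,\dots,s$ of size at most $B$. Let element $a$ lie in $f_a\ge1$ sets, and put $\delta_a=(s+1)^{\nu-a}$.

Let $\mathbf o=(1,0)$. For each set $b$, put $\theta=b/(2s)$ and $\mathbf u_b=(1-\theta^2,\,2\theta)/(1+\theta^2)$. These are distinct rational unit vectors with $\mathbf u_b\cdot\mathbf o\ge1/2$. For $b\ne b'$,
$$|2\mathbf u_{b'}-\mathbf u_b|^2=1+2|\mathbf u_{b'}-\mathbf u_b|^2>1.$$
So we can choose a rational $\eta>0$ of polynomial length such that $\nu\eta\le1$ and $\nu\eta<|2\mathbf u_{b'}-\mathbf u_b|-1$ for all $b\ne b'$. Create:

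- for each element $a$ and each set $b$ containing it, a client $(a,b)$ at $\mathbf u_b+a\eta\,\mathbf o$ with demand $\delta_a$;
- for each element $a$, a DC at $a\eta\,\mathbf o$ with price 1 and capacity $(f_a-1)\delta_a$;
- for each set $b$, a DC at $2\mathbf u_b$ with price $W$ and capacity equal to the total demand.

For $|\zeta|\le1$, we have $|\mathbf u_b+\zeta\mathbf o|\le1$ exactly when $\zeta\le0$. Together with the choice of $\eta$, this shows that client $(a,b)$ can use precisely the DC of set $b$ and the DCs of the elements $a'\ge a$.

Opening the DCs of a set cover and all element DCs is feasible, since at most $f_a-1$ clients of element $a$ are left for its own DC. Conversely, suppose that no opened set contains $a$. The clients of $a$ have demand $f_a\delta_a$. The capacity within their reach is at most
$$(f_a-1)\delta_a+s\sum_{a'>a}\delta_{a'}=f_a\delta_a-1 .$$
So in every feasible solution the opened sets form a cover.

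Let $\kappa$ be the minimum size of a cover. Since $\nu\le B\kappa$, we have $\mathrm{OPT}\le(W+B)\kappa$. A $\rho$-approximation with $\rho\le\ln W$ therefore gives a cover of size at most $\rho(1+B/W)\kappa\le(\rho+1)\kappa$. Trevisan's theorem completes the proof. ∎

A DC of price $W$ can be replaced by one of price 1 whose profile is zero below $W$ VSs. For profiles that are not concave, the factor $M_j$ in the definition of $W$ therefore cannot be dropped.

We finally return to the constraint in the integer program of [1]. It requires $t_{ij}$ plus the queueing delay at DC $j$ to be at most $T$ whenever $\lambda_{ij}>0$. We assume that queueing delay is nondecreasing in the load and nonincreasing in the number of VSs. The *associated split instance* sets both budgets of every DC to $T$.

*Theorem 3:* Consider a VSPS instance that is feasible at response time $T$ and whose associated split instance is a Euclidean or network instance. Algorithm 2 finds a solution of response time at most $2T$ that meets the cost bound of Theorem 1 against the optimum at response time $T$. Finding a solution of response time below $2T$ is NP-hard, at any cost and even in the Euclidean case.

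*Proof:* Every solution of response time $T$ is feasible for the split instance, and every solution of the split instance has response time at most $2T$. This proves the first statement.

For the second, take a Partition instance $a_1,\dots,a_M$ with sum $2\sigma$. Place $M$ DCs with one VS each at the origin. The queueing delay of DC $j$ is 0 for load at most $a_j$, is $T$ for load in $(a_j,2a_j]$, and is infinite for larger load. One client has network delay 0 and demand $2\sigma$. Another has network delay $T$ and demand $\sigma$.

Given an equal partition, let each half serve one client. This has response time $T$. Conversely, suppose that the response time is below $2T$, and let $J$ be the set of DCs serving the distant client. Each $j\in J$ has load at most $a_j$. Hence $a(J)\ge\sigma$ and
$$3\sigma\le a(J)+2\bigl(2\sigma-a(J)\bigr).$$
These two inequalities force $a(J)=\sigma$. ∎

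## VI. Conclusions

With split delay budgets and a common radius in the plane, model-independent provisioning has a randomized $O(\log 2W)$-approximation and a matching logarithmic lower bound. Its difficulty is thus governed by the spread of costs, and not by the number of clients, the number of DCs or the demands. In networks that exclude a fixed minor, the same algorithm loses an additional $O(\log\log 4D)$ on integer data. We have not shown that this term is necessary. The constants in our analysis are large, and we have not evaluated the algorithm experimentally.

## References

[1] J. Xu, J. Tang, B. Mumey, W. Zhang, K. Kwiat and C. Kamhoua, Cost-efficient virtual server provisioning and selection in distributed data centers, *Proceedings of IEEE ICC'2015*.

[2] L. Rao, X. Liu, L. Xie and W. Liu, Minimizing electricity cost: optimization of distributed Internet data centers in a multi-electricity-market environment, *Proceedings of IEEE Infocom'2010*.

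[3] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica*, Vol. 2, 1982.

[4] J. Li and S. Khuller, Generalized machine activation problems, *Proceedings of SODA'2011*.

[5] J. Chuzhoy and J. Naor, Covering problems with hard capacities, *SIAM J. Comput.*, Vol. 36, 2006.

[6] M.-J. Kao, Iterative partial rounding for vertex cover with hard capacities, *Proceedings of SODA'2017*.

[7] S. C. Wong, Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs, *Proceedings of SODA'2017*.

[8] D. Lokshtanov, A. Sahu, S. Saurabh, V. Surianarayanan and J. Xue, Parameterized approximation for capacitated d-hitting set with hard capacities, arXiv:2410.20900.

[9] S. Bandyapadhyay, S. Bhowmick, T. Inamdar and K. Varadarajan, Capacitated covering problems in geometric spaces, *Proceedings of SoCG'2018*; arXiv:1707.05170.

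[10] S. Bandyapadhyay, Improved bounds for metric capacitated covering problems, arXiv:2006.12454.

[11] T. Ghasemi and M. Razzazi, A PTAS for the cardinality constrained covering with unit balls, *Theoret. Comput. Sci.*, Vol. 527, 2014.

[12] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, *Proceedings of STOC'2010*.

[13] T. M. Chan, E. Grant, J. Könemann and M. Sharpe, Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, *Proceedings of SODA'2012*.

[14] R. Browne and H.-C. Chang, Single-criteria metric r-dominating set problem via minor-preserving support, arXiv:2604.00219.

[15] D. Chakrabarty, E. Grant and J. Könemann, On column-restricted and priority covering integer programs, *Proceedings of IPCO'2010*.

[16] K. L. Clarkson and K. Varadarajan, Improved approximation algorithms for geometric set cover, *Discrete Comput. Geom.*, Vol. 37, 2007.

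[17] D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.*, Vol. 2, 1987.

[18] H.-C. An, M. Singh and O. Svensson, LP-based algorithms for capacitated facility location, *Proceedings of FOCS'2014*; arXiv:1407.3263.

[19] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory*, Vol. 32, 1986.

[20] O. Etesami, S. Mahloujifar and M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, *Proceedings of SODA'2020*.

[21] B. Aronov, A. Donakonda, E. Ezra and R. Pinchasi, On pseudo-disk hypergraphs, *Comput. Geom.*, Vol. 92, 2021.

[22] B. Keszegh and D. Pálvölgyi, An abstract approach to polychromatic coloring: shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes, *J. Comput. Geom.*, Vol. 10, 2019.

[23] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proceedings of STOC'2001*.
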